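# How Much Diversity Does It Take to Track a Changing State?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gaussian model of Dasaratha, Golub, and Hak, in which Bayesian agents with improper priors estimate a moving state from private signals and their neighbors' past estimates. The state is AR(1), with persistence $\rho$ and unit innovation variance. Suppose we know only that everyone observes many neighbors of each signal precision in a given finite set. We ask when this ensures near-perfect information aggregation. With one period of memory, it does so on every network and in every stationary linear equilibrium if and only if the highest and lowest precisions differ by at least $2|\rho|$. Below this threshold, anti-imitation can amplify sampling noise. There are then directed networks in which almost everyone fails to aggregate, however many intermediate precisions are observed. With two precisions, on undirected networks where each agent has equally many neighbors of each precision, the corresponding threshold for the degree-weighted average error is exactly $\sqrt2\,|\rho|$. Both conditions remain sufficient with any finite memory.

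## 1 Introduction

Consider forecasters who follow a drifting quantity, such as regional demand. Each has some data of her own and reads the latest reports of some colleagues. Those reports mix new evidence with older opinion, and to keep up she must separate the two.

Dasaratha, Golub, and Hak (2018, 2023), henceforth DGH, discovered that diversity in signal quality can make the separation possible. Well-informed and poorly informed colleagues mix evidence and opinion in different proportions, so a suitable difference of their reports cancels the opinion. DGH prove that large stochastic block networks, with two precisions represented in every block, are very likely to have an equilibrium in which everyone nearly learns yesterday's state. Any positive difference in precision will do.

Their theorem concerns one equilibrium of one family of random graphs. It suggests a broader principle: a group keeps up whenever its members have large and diverse neighborhoods. This principle is what an organization would want to rely on, since it can control the mix of expertise each member hears far more easily than it can control the whole network or select an equilibrium. We determine exactly when the principle is true for one period of memory.

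The state follows $\theta_{t+1}=\rho\theta_t+\nu_{t+1}$, with unit innovation variance. Precisions lie in a finite set $T$, and each agent observes at least $d$ neighbors of every precision. Call $\Delta=\max T-\min T$ the *precision gap*. We measure an agent's error by the variance of her best estimate of yesterday's state from her neighbors' actions. There are three findings.

1. **A wide gap works on every network.** If $\Delta>2|\rho|$, every agent's error is $O(1/d)$ in every stationary linear equilibrium, with any finite memory. At $\Delta=2|\rho|$ it is $O(d^{-1/2})$. The bounds do not depend on the size or shape of the network.

2. **A narrow gap can fail, whatever the variety of signals.** If $\Delta<2|\rho|$ and memory is one period, there are directed networks with arbitrarily large $d$ in which almost everyone's error exceeds a fixed constant at the unique equilibrium. This holds for every finite $T$. Only the two extreme precisions matter for the guarantee.

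3. **Mutual observation lowers the threshold for average performance.** Take two precisions and undirected networks in which each agent has equally many neighbors of each. With one period of memory, the degree-weighted average error is guaranteed to vanish if and only if $\Delta\ge\sqrt2\,|\rho|$. Below this level, a ring of eight equal groups fails in every equilibrium. A guarantee for every agent still requires $\Delta\ge2|\rho|$.

The failures come from the same subtraction that makes diversity useful. It cancels old opinion when the two groups being compared hold the same opinion. When they disagree, it multiplies their disagreement by $\rho/\Delta$. A network can pass the result to the next round of subtraction, so that arbitrarily small sampling errors grow into substantial ones. Diversity then identifies the state for each agent taken alone, while the system of inferences is unstable.

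**Technical contributions.** We never solve for equilibrium weights on a general network. The positive results follow from an orthogonality identity that holds along every link. The converse is hardest with many precisions, because an agent can then exploit very slight irregularities among her neighbors. We prove it by showing that, while errors remain small, the set of errors a network can produce stays finely connected as its diameter grows geometrically.

**Outline.** Section 2 gives the model and Section 3 the identity. Section 4 treats arbitrary networks and Section 5 undirected ones. Section 6 reviews related work, and Section 7 discusses extensions and limits. Complete proofs are in the appendices.

## 2 Model

### 2.1 Description

The environment is that of DGH.

**State.** Time is indexed by $\mathbb Z$, and $\theta_{t+1}=\rho\theta_t+\nu_{t+1}$, where $0<|\rho|\le1$ and $\nu_t\sim\mathcal N(0,1)$.

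**Information.** There are finitely many nodes. Node $i$ has a nonempty neighborhood $N_i$, which may contain $i$, and a precision $\tau_i\in(0,\infty)$. The agent who acts at node $i$ at date $t$ sees a signal
$$s_{i,t}=\theta_t+\eta_{i,t},\qquad \eta_{i,t}\sim\mathcal N(0,1/\tau_i).$$
She also sees the actions $a_{j,t-\ell}$ for $j\in N_i$ and $1\le\ell\le m$, where $m$ is the *memory*. The *shocks* $\nu_t$ and $\eta_{i,t}$ are all independent. The network and the precisions are commonly known.

**Actions.** Each agent acts once and minimizes her expected squared error about $\theta_t$. As in DGH, priors are improper. Thus $a_{i,t}$ is the combination of $s_{i,t}$ and the variables $\rho^\ell a_{j,t-\ell}$, with weights summing to one, whose error has least variance. Only errors enter the analysis, so $|\rho|=1$ causes no difficulty.

### 2.2 Diverse neighborhoods

Let $T\subset(0,\infty)$ be finite with at least two elements. Write $\tau_H=\max T$, $\tau_L=\min T$, and $\Delta=\tau_H-\tau_L$.

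**Definition 1.** A network is *$(T,d)$-diverse* if all its precisions lie in $T$ and every node observes at least $d$ nodes of each precision in $T$.

This condition can be checked one neighborhood at a time. It allows one-way links, unequal degrees, clustering, and populations that are arbitrarily large relative to $d$.

## 3 Equilibrium

### 3.1 Stationary linear equilibria

An *equilibrium* is a profile of time-invariant linear rules, each a best response, under which errors are mean-square convergent moving averages of present and past shocks.

DGH (2018, Proposition 1) show that on every network, the map $\Phi$ from one period's error covariances to the next period's has a fixed point. At a fixed point, errors follow a vector autoregression that has finite stationary covariance and receives independent noise at every node. Such an autoregression is stable, so an equilibrium in our sense exists.

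### 3.2 Social signals and the benchmark

For mean-zero variables, write $\langle X,Y\rangle=\mathbb E[XY]$ and $\|X\|^2=\langle X,X\rangle$.

The *social signal* $r_{i,t}$ is the best estimate of $\theta_{t-1}$ among combinations of the observed $\rho^{\ell-1}a_{j,t-\ell}$ with weights summing to one. Define
$$e_{i,t}=\theta_{t-1}-r_{i,t},\qquad \kappa_i=\|e_{i,t}\|^2,\qquad p_i=1+\rho^2\kappa_i,\qquad y_i=\tau_ip_i.$$
We call $\kappa_i$ the *aggregation error* and put $\kappa^*=\max_i\kappa_i$.

The forecast $\rho r_{j,t}$ of $\theta_t$ has error variance $p_j$. Agent $(j,t)$ averages it with her signal in proportion to precisions, so her action error is
$$x_{j,t}:=\theta_t-a_{j,t}=\frac{\nu_t+\rho e_{j,t}-y_j\eta_{j,t}}{1+y_j},\qquad \|x_{j,t}\|^2=\frac{p_j}{1+y_j}<\frac1{\tau_j}. \tag{1}$$

The benchmark of DGH is the loss $1/(1+\tau_j)$ of an agent who knows $\theta_{t-1}$. By (1), the ratio of the actual loss to the benchmark is $1+\rho^2\kappa_j/(1+y_j)$. Approaching the benchmark is therefore equivalent to $\kappa_j\to0$.

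We will use two elementary bounds. First, a social signal can copy one neighbor, so $\kappa_i<1/\tau_j$ for all $j\in N_i$. Second, let $v=\min_{\tau\in T}\tau/(1+\tau)^2$. When precisions lie in $T$, the term in $\eta_{j,t}$ in (1) has variance at least $v$. So if $m=1$ and $e_{i,t+1}=\sum_jc_jx_{j,t}$, then
$$\kappa_i\ge v\sum_jc_j^2\ge \frac{v}{|N_i|}. \tag{2}$$

### 3.3 An identity along each link

Separate the date-$t$ shocks from the older ones:
$$e_{i,t+1}=\alpha_i\nu_t-\sum_{j\in N_i}\beta_{ij}\sqrt{\tau_j}\,\eta_{j,t}+g_{i,t}.$$
Here $g_{i,t}$ involves only shocks dated before $t$. With $B_i=(\sum_j\beta_{ij}^2)^{1/2}$,
$$\kappa_i=\alpha_i^2+B_i^2+\|g_{i,t}\|^2. \tag{3}$$

**Lemma 1.** *In every equilibrium, for every $i$ and every $j\in N_i$,*
$$\kappa_i(1+y_j)=\alpha_i+\rho\langle g_{i,t},e_{j,t}\rangle+p_j\sqrt{\tau_j}\,\beta_{ij}. \tag{4}$$

*Proof.* The error $e_{i,t+1}$ is the point of least norm in an affine space containing $x_{j,t}$. Hence $\langle e_{i,t+1},x_{j,t}\rangle=\kappa_i$. Substitute (1), and note that $e_{j,t}$ involves only shocks dated before $t$. $\square$

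## 4 When does diversity guarantee aggregation?

**Definition 2.** For given $\rho$ and $m$, the set $T$ *guarantees aggregation* if the supremum of $\kappa^*$, over all equilibria of all $(T,d)$-diverse networks, tends to zero as $d\to\infty$.

**Theorem 1.** *With $m=1$, the set $T$ guarantees aggregation if and only if $\Delta\ge2|\rho|$. More precisely:*

*(a) Suppose $\Delta\ge2|\rho|$ and let $m$ be arbitrary. Every equilibrium of every $(T,d)$-diverse network satisfies*
$$(\Delta-2|\rho|)\,\kappa^*+|\rho|\,(\kappa^*)^2\le\frac{1+2\tau_H}{|\rho|\,d}. \tag{5}$$
*The same bound holds with arbitrary precisions if every node observes $d$ nodes of precision at least $\tau_H$ and $d$ nodes of precision at most $\tau_L$.*

*(b) Suppose $\Delta<2|\rho|$ and $m=1$. There is $\varepsilon>0$, depending only on $T$ and $\rho$, with the following property. For every $d$, some directed $(T,d)$-diverse network has a unique equilibrium, and in it at least a fraction $1-1/d$ of the nodes have $\kappa_i>\varepsilon$.*

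To see where the threshold comes from, suppose errors are small. Let $\bar a_H$ and $\bar a_L$ be the average actions of an agent's highest- and lowest-precision neighbors. Let $\bar e_H$ and $\bar e_L$ be the average errors in those neighbors' social signals. By (1),
$$\theta_t-\frac{(1+\tau_H)\bar a_H-(1+\tau_L)\bar a_L}{\Delta}\approx\frac\rho\Delta\,(\bar e_H-\bar e_L). \tag{6}$$
In the block model of DGH, an agent can compare two groups drawn from the same block. These groups have almost the same social signal, so the right side nearly vanishes for any $\Delta>0$. In a general network the two errors can have opposite signs, and their size is then multiplied by $2|\rho|/\Delta$.

### 4.1 Wide gaps

The approximation (6) cannot rule out equilibria with large errors. A low-precision agent with a poor social signal relies more on her own signal, and so behaves more like a high-precision agent. Poor aggregation can thus erode the diversity of behavior.

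*Outline of argument for (a).* Take the agent with the largest error, apply (4) to one neighbor of each extreme precision, and subtract. The erosion of diversity costs at most $\tau_L\rho^2(\kappa^*)^2$. But (4) also forces her error to load on the latest innovation. By (3), this leaves less of it to be correlated with her neighbors' errors. The second effect outweighs the first, so the threshold suggested by (6) applies to all equilibria.

### 4.2 Narrow gaps: two precisions

**Example 1 (two towns).** Each of two towns has $d$ high-precision and $d$ low-precision nodes. Everyone observes the high-precision nodes of her own town and the low-precision nodes of the other town.

By (6), a disagreement between the towns is multiplied by about $2\rho/\Delta$ each period, for as long as errors are small.

**Proposition 1.** *Let $m=1$ and $T=\{\tau_L,\tau_H\}$. There is $c>0$, independent of $d$, such that every equilibrium of Example 1 satisfies*
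$$\kappa^*\ge\begin{cases}c&\text{if }\Delta<2|\rho|,\\ c/\sqrt d&\text{if }\Delta=2|\rho|,\\ c/d&\text{if }\Delta>2|\rho|.\end{cases}$$

So the rates implied by (5) cannot be improved in general.

### 4.3 Narrow gaps: many precisions

With three or more precisions, an agent has spare comparisons with which to remove her neighbors' errors. A shock stays hidden from her only if its effects on those errors are almost exactly affine in the numbers $y_j$. These numbers are endogenous, and the tolerance shrinks as $d$ grows. Part (b) says that a network can meet the requirement anyway.

*Outline of argument for (b).* We build a layered network in which every possible neighborhood with $d$ nodes of each precision occurs, and we suppose that all errors are small. An accurate agent puts little weight on any one neighbor, so replacing one neighbor barely moves her error. The attainable errors in each layer therefore form a finely connected set. An intermediate value argument then supplies, for each precision, neighbors whose errors have the required affine pattern. This makes the diameter of the set grow geometrically from layer to layer, which is a contradiction.

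## 5 The role of mutual observation

The networks of Section 4 have one-way links. We now ask how far reciprocity helps, taking $T=\{\tau_L,\tau_H\}$.

**Definition 3.** A network is *$d$-balanced* if it is undirected and each node $i$ has the same number $d_i\ge d$ of neighbors of each of the two precisions. Its *average error* is $\bar\kappa=\sum_id_i\kappa_i/\sum_id_i$.

**Example 2 (a ring).** Place eight blocks of $d$ nodes around a circle, with precisions in the order $H,H,L,L,H,H,L,L$. Link each node to all nodes in the two adjacent blocks. The network is connected, regular, and $d$-balanced.

**Theorem 2.** *Let $T=\{\tau_L,\tau_H\}$. There are $C,\varepsilon>0$, depending only on $T$ and $\rho$, such that for every $d$:*

*(a) If $\Delta\ge\sqrt2\,|\rho|$ and $m$ is arbitrary, every equilibrium of every $d$-balanced network satisfies*
$$(\Delta-\sqrt2\,|\rho|)\,\bar\kappa+\bar\kappa^2\le C/d.$$

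*(b) If $\Delta<\sqrt2\,|\rho|$ and $m=1$, every equilibrium of Example 2 has $\bar\kappa\ge\varepsilon$.*

*(c) If $\Delta<2|\rho|$ and $m=1$, some $d$-balanced network has an equilibrium with $\kappa^*>\varepsilon$.*

With one period of memory, balanced networks thus have three regimes. From $2|\rho|$ upward, everyone aggregates well. From $\sqrt2\,|\rho|$ up to $2|\rho|$, the average error vanishes but particular agents can fail. Below $\sqrt2\,|\rho|$, the average can fail too.

*Outline of argument.* The operator in (6) has a within-precision part and a between-precision part, each of norm at most one. In a directed network the two can reinforce each other, giving the factor $2$. In a balanced network the first is symmetric. The second is antisymmetric, because low-precision agents imitate their high-precision neighbors and are anti-imitated in return. The two parts therefore combine like the real and imaginary parts of a complex number. The ring attains the resulting bound, since its operator has the eigenvalue $1+\mathrm i$.

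## 6 Related literature

### 6.1 Learning about a changing state

The closest work is DGH (2018), published in revised form as DGH (2023). The model, social signals, the benchmark, and the idea of comparing two precision groups are theirs. Their positive theorem establishes the existence of a good equilibrium in stochastic block networks, and they support its wider relevance with computations on village networks. Their negative results concern homogeneous signals or the absence of anti-imitation.

For wide gaps, Theorem 1(a) removes both the random graph assumption and the selection of an equilibrium. For narrow gaps, our converses show that diverse neighborhoods and Bayesian anti-imitation are not enough. This is consistent with their theorem, which uses the assumption that precisions are mixed within each block.

Frongillo, Schoenebeck, and Tamuz (2011) study fixed weights on general networks and best responses on the complete network. Shahrampour, Rakhlin, and Jadbabaie (2013) bound the errors of prescribed updating rules.

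### 6.2 Anti-imitation and confounding

Eyster and Rabin (2014) show that rational agents with correlated observations must often anti-imitate. Dasaratha and He (2026) quantify the information lost when neighbors share unobserved sources. Mossel, Sly, and Tamuz (2015) show that approximate reciprocity, with bounded degrees, supports learning. All three papers have a fixed state. In our setting the corrections for confounding are repeated forever, and their stability determines the threshold.

### 6.3 Stability of interconnected filters

The growth of disturbances along a chain of individually stable controllers is known as string instability (Swaroop and Hedrick, 1996). Distributed filtering also has thresholds on how unstable a state a designed algorithm can track (see Das and Moura, 2016). Here the state is not explosive, and each agent chooses her own weights. Two of our tools are standard: the orthogonality principle of least squares (Kay, 1993), and bounding a quadratic form through its symmetric and antisymmetric parts.

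## 7 Discussion and extensions

### 7.1 Changing networks

Above the threshold, stationarity is unnecessary. Let play begin at date $0$ with private signals alone, and let neighborhoods and precisions follow any commonly known deterministic path. Write $\kappa_t^*$ for the largest aggregation error at date $t$.

**Proposition 2.** *Suppose $\Delta>2|\rho|$. Suppose every agent after date $0$ observes the previous period's actions of $d$ agents of precision at least $\tau_H$ and $d$ agents of precision at most $\tau_L$. There are $\lambda\in(0,1)$ and $C$, depending only on $\tau_H$, $\tau_L$, and $\rho$, such that*
$$\kappa_t^*\le\max\{\lambda^{2(t-1)}/\tau_H,\ C/d\}\qquad\text{for all }t\ge1.$$

### 7.2 Implications for design

In general units, the condition in Theorem 1 reads $\Delta\cdot\operatorname{Var}(\nu_t)\ge2|\rho|$. A persistent state with small innovations therefore demands a wide gap. With $m=1$, improving the signals of the worst informed can destroy the guarantee. And if every precision is at most $2|\rho|/\operatorname{Var}(\nu_t)$, no finite mix of precisions provides it. A designer must then use more information about the network than the composition of each neighborhood.

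### 7.3 Scope

For $|\rho|<1$, agents could instead use the stationary distribution as their prior. The upper bounds in Theorems 1 and 2 still hold, as do the failures of Examples 1 and 2 below their thresholds (Appendix C.2). We have not extended Theorem 1(b) or Theorem 2(c) to that prior.

All our converses assume $m=1$. We do not determine the sharp threshold for longer memory, or for undirected networks with more than two precisions. The networks in Theorem 1(b) are very large relative to $d$, whereas Examples 1 and 2 have only $4d$ and $8d$ nodes.

## A Proof of Theorem 1

### A.1 Part (a)

We use the weaker hypothesis in the statement. Let $i$ have the largest error, and write $\kappa=\kappa_i$, $\alpha=\alpha_i$, $g=g_{i,t}$. We have $\kappa\le1/\tau_H$ and $\tau_H\ge2|\rho|$, so every $p_j$ is at most $3/2$.

If $\kappa<4/(d\tau_H)$, then
$$(\Delta-2|\rho|)\kappa\le\frac4d\le\frac{2\tau_H}{|\rho|d},\qquad |\rho|\kappa^2\le\frac{4|\rho|}{d\tau_H^2}\le\frac1{|\rho|d},$$
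and (5) follows.

So assume $\kappa\ge4/(d\tau_H)$, and put $b=B_i/\sqrt d$. Then
$$b\le\sqrt{\kappa/d}\le\kappa\sqrt{\tau_H}/2.$$
By the pigeonhole principle there are $j,k\in N_i$ with $\tau_j\ge\tau_H$, $\tau_k\le\tau_L$, and $|\beta_{ij}|,|\beta_{ik}|\le b$.

The function $\tau\mapsto\kappa\tau-b\sqrt\tau$ is positive and increasing on $[\tau_H,\infty)$. Since $p_j\ge1$,
$$p_j(\kappa\tau_j-\sqrt{\tau_j}\,\beta_{ij})\ge\kappa\tau_H-b\sqrt{\tau_H}.$$
Let $G=|\rho|\,\|g\|\sqrt\kappa$. Because $\kappa$ is the largest error, $G$ bounds the absolute value of the middle term on the right of (4). Applying (4) to $j$ and to $k$ gives
$$\alpha\ge\kappa(1+\tau_H)-b\sqrt{\tau_H}-G, \tag{7}$$
$$\alpha\le\kappa(1+\tau_L)+\tau_L\rho^2\kappa^2+\tfrac32b\sqrt{\tau_H}+G. \tag{8}$$

Since $G\le|\rho|\kappa\le\Delta\kappa/2$ and $b\sqrt{\tau_H}\le\kappa\tau_H/2$, inequality (7) yields $\alpha\ge\kappa(1+\tau_L/2)$. In particular, $\alpha^2\ge(1+\tau_L)\kappa^2$. By (3),
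$$2G\le|\rho|(\kappa+\|g\|^2)\le|\rho|\left(2\kappa-(1+\tau_L)\kappa^2-db^2\right).$$
Combining this with (7) and (8), and using $\rho^2\le|\rho|$, we obtain
$$(\Delta-2|\rho|)\kappa+|\rho|\kappa^2\le\tfrac52b\sqrt{\tau_H}-|\rho|db^2\le\frac{25\,\tau_H}{16\,|\rho|d}.$$
This implies (5). $\square$

### A.2 Part (b)

Let $K=|T|$ and $\bar\tau=(\tau_H+\tau_L)/2$. Fix $\gamma>1$ with $\gamma\Delta<2|\rho|$. We will impose finitely many upper bounds on $\varepsilon\in(0,1)$. Each depends only on $T$ and $\rho$.

**Step 1: The network.** The *base* has $2d$ nodes of each precision, and each of them observes the whole base.

A *tree of height 1* is a single node, with any precision in $T$, that observes exactly $d$ base nodes of each precision. A *tree of height $\ell+1$* has a root, with any precision in $T$, that observes the roots of $Kd$ disjoint trees of height $\ell$. Exactly $d$ of those roots have each precision.

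The network consists of the base and one copy of every tree of height at most $\bar\ell$, where $\bar\ell$ will be large. The copies are disjoint from one another and are all attached to the same base. This network is finite and $(T,d)$-diverse.

**Step 2: The equilibrium is unique.** The $n=2Kd$ base nodes share a social signal, and hence share $\kappa$ and $p=1+\rho^2\kappa$. Write their social weights as $q_j(1+y_j)$. By (1), $q$ minimizes $q^\top\Gamma q$ subject to $q^\top w=1$, where
$$\Gamma=p\mathbf 1\mathbf 1^\top+p^2\operatorname{diag}(\tau_j),\qquad w=(1+p\tau_j)_j=\Gamma\mathbf 1/p-(n-1)\mathbf 1.$$
Thus $1/\kappa=w^\top\Gamma^{-1}w$. With $A=\sum_j1/\tau_j$, the Sherman–Morrison formula gives $\mathbf 1^\top\Gamma^{-1}\mathbf 1=1/p-1/(p+A)$. Expanding and multiplying by $\kappa$,
$$1=\frac\kappa p+\kappa\left(\sum_j\tau_j-\frac{(n-1)^2}{p+A}\right).$$
The bracket is positive, because $A\sum_j\tau_j\ge n^2$, and it increases with $\kappa$. So does $\kappa/p$. Hence $\kappa$ is unique, and so are the base weights. Best responses in the trees are then determined by induction on height.

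We now suppose that every node has $\kappa_i\le\varepsilon$, and derive a contradiction for large $\bar\ell$.

**Step 3: Profiles.** Let $\mathcal C$ be the closed span of all the $\nu_t$ and all signal errors of base nodes. The *profile* of a tree of height $\ell$ with root $i$ is the pair $(f,\kappa_i)$, where $f$ is the projection of $e_{i,\ell}$ onto $\mathcal C$. The remainder $e_{i,\ell}-f$ involves only signal errors from inside the tree.

Let $\mathcal S_\ell$ be the set of profiles at height $\ell$, with distance $\|f-f'\|+|\kappa-\kappa'|$. Let $D_\ell$ be the largest value of $\|f-f'\|$ on $\mathcal S_\ell$. Then $D_\ell\le2\sqrt\varepsilon$. A profile does not depend on the root's own precision, so every profile is available with every precision.

Consider a root of height $\ell+1$ whose neighbors have profiles $(f_j,\kappa_j)$. Their trees are disjoint, so (1) gives
$$x_{j,\ell}=z_j+\sqrt{v_j}\,\zeta_j,\qquad z_j=\frac{\nu_\ell+\rho f_j}{1+y_j},\qquad v_j=\frac{p_j}{1+y_j}-\|z_j\|^2\ge v, \tag{9}$$
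where the $\zeta_j$ are orthonormal and orthogonal to $\mathcal C$. If $e=\sum_jc_jx_{j,\ell}$ is the affine combination of least norm, the root's profile is $(\sum_jc_jz_j,\|e\|^2)$. This does not depend on which orthonormal family $(\zeta_j)$ is used. By (2), $\sum_jc_j^2\le\varepsilon/v$.

On the set $\|f_j\|^2\le\kappa_j\le1$, the map $(f_j,\kappa_j)\mapsto(z_j,\sqrt{v_j})$ is Lipschitz, with a constant $C_1$ that depends only on $T$ and $\rho$.

**Step 4: The sets of profiles are finely connected.** Call a set *$\delta$-connected* if any two of its points are joined by a chain in the set with steps of length at most $\delta$. We show that there is $\delta>0$, independent of $\bar\ell$, such that $D_1\ge\sqrt d\,\delta$ and every $\mathcal S_\ell$ is $\delta$-connected.

Base nodes of the same precision are exchangeable. So a root of height 1 weights them equally, and neither her weights nor her $\kappa$ depend on which ones she observes. Replacing one observed node of precision $\tau$ by an unobserved one moves $f$ by some distance $\delta_\tau$. Replacing all $d$ of them moves $f$ by $\sqrt d\,\delta_\tau$, since signal errors are independent. Take $\delta=\max_\tau\delta_\tau$, which is positive because the weights sum to one. This proves both claims at height 1.

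Suppose $\mathcal S_\ell$ is $\delta$-connected. We can pass between any two neighborhoods of height $\ell+1$ by changing one neighbor's profile at a time, each time by at most $\delta$. It suffices to show that such a change moves the root's profile by at most $\delta$.

Say neighbor 1 changes. Use the same $\zeta_j$ in (9) before and after, and mark the new quantities with primes. Let $\xi=x_1'-x_1$, so that $\|\xi\|\le C_1\delta$. The conditions $\langle e,x_j\rangle=\|e\|^2$ and $\langle e',x_j'\rangle=\|e'\|^2$ give
$$\langle e,e'\rangle=\|e\|^2+c_1'\langle e,\xi\rangle=\|e'\|^2-c_1\langle e',\xi\rangle.$$
Therefore
$$\|e-e'\|^2=c_1\langle e'-e,\xi\rangle+(c_1-c_1')\langle e,\xi\rangle.$$

Put $\omega=\sqrt{\varepsilon/v}\,\|\xi\|$, which bounds both $|c_1|\,\|\xi\|$ and $|c_1'|\,\|\xi\|$. From $\langle e-e',\zeta_1\rangle=c_1\sqrt{v_1}-c_1'\sqrt{v_1'}$ we get
$$\sqrt v\,|c_1-c_1'|\le\|e-e'\|+\omega.$$
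Since $\|e\|\le\sqrt\varepsilon$, it follows that $\|e-e'\|^2\le2\omega\|e-e'\|+\omega^2$, and so $\|e-e'\|\le3\omega$. The profile moves by at most
$$3\|e-e'\|\le9C_1\sqrt{\varepsilon/v}\;\delta,$$
which is at most $\delta$ for small $\varepsilon$.

**Step 5: The diameter grows.** Suppose $D_\ell\ge\sqrt d\,\delta$ and $\ell<\bar\ell$. Choose profiles with $\|f^+-f^-\|=D_\ell$, and set
$$h=\operatorname{sign}(\rho)\,\frac{f^+-f^-}{D_\ell},\qquad u=\tfrac12\langle h,f^++f^-\rangle,\qquad \tilde h=h-\rho u\,\nu_\ell.$$
Every $f$ at height $\ell$ is orthogonal to $\nu_\ell$, and $|u|\le\sqrt\varepsilon$. Hence $\|\tilde h\|\le\sqrt{1+\varepsilon}$.

Fix $U\in\{\gamma D_\ell/2,\,-\gamma D_\ell/2\}$. For each $\tau\in T$, define on $\mathcal S_\ell$
$$\varphi_\tau(f,\kappa)=\rho\big(\langle h,f\rangle-u\big)-U\big(\tau(1+\rho^2\kappa)-\bar\tau\big).$$
At $f^\pm$ the first term equals $\pm|\rho|D_\ell/2$. The second term has absolute value at most $|U|(\Delta/2+\tau_H\varepsilon)$, which is at most $|\rho|D_\ell/2$ for small $\varepsilon$. So $\varphi_\tau$ is nonnegative at one profile and nonpositive at another.

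Since $|U|\le\gamma\sqrt\varepsilon$, the function $\varphi_\tau$ is 1-Lipschitz for small $\varepsilon$. By Step 4, some profile has $|\varphi_\tau|\le\delta$.

Take a tree of height $\ell+1$ in which, for each $\tau$, all $d$ neighbors of precision $\tau$ have such a profile. By (9), each neighbor $j$ satisfies
$$\big\langle\tilde h+U(1+\bar\tau)\nu_\ell,\ z_j\big\rangle=U+\frac{\varphi_{\tau_j}(f_j,\kappa_j)}{1+y_j}.$$
Multiply by $c_j$ and sum. We have $\sum_jc_j=1$ and $\sum_j|c_j|\le\sqrt{Kd\varepsilon/v}$. The root's vector $f_U=\sum_jc_jz_j$ has norm at most $\sqrt\varepsilon$, so
$$|\langle\tilde h,f_U\rangle-U|\le|U|(1+\bar\tau)\sqrt\varepsilon+\sqrt{K\varepsilon/v}\,\sqrt d\,\delta.$$
Apply this to both values of $U$, and use $\sqrt d\,\delta\le D_\ell$:
$$\sqrt{1+\varepsilon}\,D_{\ell+1}\ge\left(\gamma-\gamma(1+\bar\tau)\sqrt\varepsilon-2\sqrt{K\varepsilon/v}\right)D_\ell.$$
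For small $\varepsilon$ this gives $D_{\ell+1}\ge\frac{1+\gamma}2D_\ell$.

**Step 6: Conclusion.** By induction, $D_{\bar\ell}\ge(\frac{1+\gamma}2)^{\bar\ell-1}\sqrt d\,\delta$. For large $\bar\ell$ this exceeds $2\sqrt\varepsilon$, a contradiction. So some node has $\kappa_i>\varepsilon$.

Now add new nodes that have the same neighborhood as $i$ and that nobody observes. The network remains $(T,d)$-diverse, the equilibrium remains unique, and each new node has error $\kappa_i$. Adding enough of them gives the required fraction. $\square$

## B Proofs of Theorem 2 and Proposition 1

### B.1 Theorem 2(a)

Let $\pi_i=d_i/\sum_kd_k$. For families of numbers or random variables indexed by nodes, put $\langle u,u'\rangle_\pi=\sum_i\pi_i\langle u_i,u_i'\rangle$, with norm $\|\cdot\|_\pi$. Write $e=(e_{i,t})_i$, $e^-=(e_{i,t-1})_i$, and $g=(g_{i,t})_i$. Let $R=\|\alpha\|_\pi^2+\|B\|_\pi^2$. By (3),
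$$\|e\|_\pi^2=\|e^-\|_\pi^2=\bar\kappa,\qquad \|g\|_\pi^2=\bar\kappa-R.$$

Let $P_H$ and $P_L$ average over a node's high- and low-precision neighbors. Let $S$ average over its neighbors of its own precision, and $X$ over those of the other precision. By balance, $S$ and $X$ are stochastic and self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, so they have norm at most one.

Let $J$ multiply by $1$ at high nodes and by $-1$ at low nodes. Then $P_H-P_L=JS-JX$. Since $JS=SJ$ and $JX=-XJ$, the operator $JS$ is self-adjoint and $JX$ is skew-adjoint.

**The factor $\sqrt2$.** Stationarity gives
$$\langle g_{i,t},e_{j,t}\rangle=\langle e_{i,t+1},e_{j,t}\rangle=\langle e_{i,t},e_{j,t-1}\rangle.$$
So $\langle g,We\rangle_\pi=\langle e^-,W^*e\rangle_\pi$ for any matrix $W$ with adjoint $W^*$. Consequently
$$\langle g,(P_H-P_L)e\rangle_\pi=\tfrac12\langle g+e^-,JSe\rangle_\pi-\tfrac12\langle g-e^-,JXe\rangle_\pi.$$
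By Cauchy–Schwarz and the parallelogram law,
$$|\langle g,(P_H-P_L)e\rangle_\pi|\le\sqrt{\bar\kappa(2\bar\kappa-R)}\le\sqrt2\,\bar\kappa-\frac R{2\sqrt2}. \tag{10}$$

**Averaging the identity.** Let $C_2=(1+1/\tau_H)\sqrt{\tau_H}$, which bounds every $p_j\sqrt{\tau_j}$. For $Z\in\{H,L\}$, averaging (4) over the neighbors of precision $\tau_Z$ gives
$$\Big|\kappa_i\big(1+\tau_Z+\tau_Z\rho^2(P_Z\kappa)_i\big)-\alpha_i-\rho\langle g_i,(P_Ze)_i\rangle\Big|\le\frac{C_2B_i}{\sqrt d}. \tag{11}$$
Let $\kappa^H$ and $\kappa^L$ be the restrictions of the vector $\kappa$ to high and low nodes. Then
$$\langle\kappa,P_L\kappa\rangle_\pi\le\|\kappa^L\|_\pi^2+\|\kappa^L\|_\pi\|\kappa^H\|_\pi\le\tfrac54\|\kappa\|_\pi^2,$$
and the same bound holds for $P_H$. Subtract the two cases of (11), average with weights $\pi$, discard the nonnegative term involving $P_H\kappa$, and use (10):
$$(\Delta-\sqrt2|\rho|)\bar\kappa+\frac{|\rho|R}{2\sqrt2}\le\tfrac54\tau_L\rho^2\|\kappa\|_\pi^2+\frac{2C_2\|B\|_\pi}{\sqrt d}. \tag{12}$$

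**A lower bound on $R$.** We have $|\langle g_i,(P_He)_i\rangle|\le\frac12(\kappa_i+(P_H\kappa)_i)$. So (11) implies
$$\alpha_i+\frac{C_2B_i}{\sqrt d}\ge(1+\tau_H)\kappa_i-\frac{|\rho|}2\big(\kappa_i+(P_H\kappa)_i\big).$$
Take the inner product with $\kappa$. The right side becomes at least $(1+\tau_H-\frac98|\rho|)\|\kappa\|_\pi^2$, which is at least $(1+\tau_L)\|\kappa\|_\pi^2$. Two applications of Cauchy–Schwarz then give
$$(1+\tau_L)^2\|\kappa\|_\pi^2\le\left(\|\alpha\|_\pi+\frac{C_2\|B\|_\pi}{\sqrt d}\right)^2\le\left(1+\frac{2C_2^2}d\right)\left(\|\alpha\|_\pi^2+\tfrac12\|B\|_\pi^2\right).$$
If $d$ is large enough that $2\sqrt2(1+2C_2^2/d)\le3$, it follows that
$$\frac R{2\sqrt2}\ge\tfrac13(1+\tau_L)^2\|\kappa\|_\pi^2+\frac{\|B\|_\pi^2}{4\sqrt2}.$$

Substitute this into (12), using $\frac54\tau_L\rho^2\le\frac5{16}|\rho|(1+\tau_L)^2$:
$$(\Delta-\sqrt2|\rho|)\bar\kappa+\frac{|\rho|}{48}\|\kappa\|_\pi^2\le\frac{2C_2\|B\|_\pi}{\sqrt d}-\frac{|\rho|\,\|B\|_\pi^2}{4\sqrt2}\le\frac{4\sqrt2\,C_2^2}{|\rho|d}.$$
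Since $\|\kappa\|_\pi\ge\bar\kappa$, this proves the claim for large $d$. For the remaining values of $d$, use $\bar\kappa\le1/\tau_H$ and enlarge $C$. $\square$

### B.2 Proposition 1 and Theorem 2(b)

Both examples have a fixed number of blocks of $d$ nodes. Nodes in a block share a precision and a neighborhood, and the neighborhood consists of one high block and one low block. Let $M$ be the matrix indexed by blocks whose row $b$ has $1$ at the high block that $b$ observes, $-1$ at the low block, and zeros elsewhere.

**Lemma 2.** *Let $m=1$, and let $\mu\ne0$ be an algebraically simple eigenvalue of $M$. There are $c_0,C_0>0$, independent of $d$, such that every equilibrium with $\chi:=\kappa^*+1/d\le c_0$ satisfies*
$$\left(1-\frac{\rho^2|\mu|^2}{\Delta^2}+C_0\chi\right)\chi\ge\frac{c_0}d.$$

*Proof.* Nodes in a block have the same social signal, so their observers weight them equally. Let $\bar\eta_{b,t}$ be the average signal error in block $b$. By (1),
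$$e_{b,t+1}=\sum_{b'}Q_{bb'}\big(\nu_t+\rho e_{b',t}-y_{b'}\bar\eta_{b',t}\big)$$
for a matrix $Q$ that vanishes wherever $M$ does.

Write $q_H,q_L$ for the two entries of row $b$, and $y_H,y_L$ for the values of $y$ in the observed blocks. Then
$$q_H+q_L=\alpha_b,\qquad q_H(1+y_H)+q_L(1+y_L)=1.$$
Apply (4) to a neighbor with $|\beta_{ij}|\le\sqrt{\kappa^*/d}$. This shows that $\alpha_b=O(\chi)$. Also $y_H-y_L=\Delta+O(\chi)$. Hence $Q=M/\Delta+O(\chi)$ for small $\chi$.

Since $\mu$ is simple, $Q$ has an eigenvalue $\tilde\mu=\mu/\Delta+O(\chi)$. Let $w$ be a corresponding left eigenvector of unit length, possibly complex, and put $Y_t=\sum_bw_be_{b,t}$. Then
$$Y_{t+1}=\rho\tilde\mu\,Y_t+\tilde\mu\sum_bw_b(\nu_t-y_b\bar\eta_{b,t}).$$
The last term is independent of $Y_t$ and has second moment at least $|\tilde\mu|^2\tau_L/d$. Stationarity gives
$$(1-\rho^2|\tilde\mu|^2)\,\mathbb E|Y_t|^2\ge|\tilde\mu|^2\tau_L/d.$$
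Finally, $\mathbb E|Y_t|^2\le\sum_b\kappa_b=O(\chi)$. $\square$

If $\Delta<|\rho\mu|$, the lemma bounds $\chi$ below by a positive constant. If $\Delta=|\rho\mu|$, it bounds $\chi$ below by a constant times $d^{-1/2}$. By (2), $\kappa^*\ge v/(2d)$, so $\chi\le(1+2/v)\kappa^*$. Bounds of the same orders therefore hold for $\kappa^*$.

In Example 1, the range of $M$ consists of vectors that are constant on towns. On these vectors $M$ acts as $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Thus $2$ is a simple eigenvalue. Together with (2), this proves Proposition 1.

In Example 2, number the blocks $1,\dots,8$ in the order given. On vectors with $f_{k+4}=f_k$, we have $M^2=0$. On vectors with $f_{k+4}=-f_k$,
$$M(f_1,f_2,f_3,f_4)=(f_2+f_4,\ f_1-f_3,\ f_2-f_4,\ -f_1-f_3),$$
and this map has characteristic polynomial $z^4+4$. So $1+\mathrm i$ is a simple eigenvalue of $M$. Since $\bar\kappa\ge\kappa^*/8$, Theorem 2(b) follows. $\square$

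### B.3 Theorem 2(c)

**The network.** Take four undirected rooted trees, with levels running from $\bar\ell\ge2$ at the roots down to $1$. Each tree node has a precision and a sign $\sigma_i\in\{1,-1\}$, and there is one root for each combination.

Give each node above level 1 enough children that, counting its parent if it has one, it has exactly $d+1$ neighbors of each precision. High children inherit the node's sign, and low children take the opposite sign.

For each pair $(\sigma,\tau)$, add two *base groups*: one with $d$ nodes of precision $\tau$, and one with $d+1$ nodes of the other precision. Link all nodes of both groups to every level-1 node that has sign $\sigma$ and a parent of precision $\tau$.

Every tree node now has $d+1$ neighbors of each precision. By downward induction, each of the eight combinations of sign, precision, and parent's precision occurs $(d+1)(2d+1)^{\bar\ell-1-\ell}$ times at level $\ell<\bar\ell$. So base nodes also have equally many neighbors of each precision, and the network is $d$-balanced.

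**The equilibrium.** Consider the covariance matrices $V$ of action errors with $V\succeq vI$ and $V_{ii}\le1/\tau_i$ that are invariant under all precision-preserving automorphisms of the network. They form a nonempty compact convex set. The map $\Phi$ is continuous on this set and, by (1), sends it into itself. Brouwer's theorem gives an invariant equilibrium.

In this equilibrium, the high neighbors below a given tree node share a value of $y$ and receive equal weights from her. The same holds for her low neighbors below. Her error therefore has the form
$$e_{i,t+1}=\sum_{Z\in\{H,L,P\}}q_Z\big(\nu_t+\rho\bar e_{Z,t}-y_Z\bar\eta_{Z,t}\big),\qquad \sum_Zq_Z(1+y_Z)=1,$$
where bars denote group averages and $P$ is her parent. For roots, $q_P=0$.

Suppose $\kappa^*\le\varepsilon$. The coefficients on $\nu_t$ and on the parent's signal error show that $\sum_Zq_Z$ and $q_P$ are $O(\sqrt\varepsilon)$. Hence
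$$q_H=1/\Delta+O(\sqrt\varepsilon),\qquad q_L=-1/\Delta+O(\sqrt\varepsilon),$$
with constants depending only on $T$ and $\rho$. Fix $\gamma>1$ with $\gamma\Delta<2|\rho|$. For small $\varepsilon$, both $q_H$ and $-q_L$ are at least $\gamma/(2|\rho|)$ at every tree node.

**Amplification.** Choose one node $j$ in each of the four high base groups. Let $\zeta=\sum_j\sigma_j\eta_{j,0}$, where $\sigma_j$ is the sign indexing its group. For a node $i$ at level $\ell$, put
$$u_i=-\sigma_i\operatorname{sign}(\rho)^{\ell-1}\langle e_{i,\ell},\zeta\rangle.$$
At level 1, $u_i\ge q_H/(d+1)\ge1/(2d+2)$.

Shocks travel one link per period. So for a node at level $\ell+1$, the parent's date-$\ell$ error is independent of $\zeta$. The rule for signs then gives
$$u_i=|\rho|\,(q_H\bar u_H-q_L\bar u_L),$$
where the averages are over her children. The minimum of $u_i$ thus grows by a factor of at least $\gamma$ per level. But $u_i\le\|\zeta\|\sqrt\varepsilon=2\sqrt{\varepsilon/\tau_H}$, which is a contradiction for large $\bar\ell$. $\square$

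## C Remaining proofs

### C.1 Proposition 2

At dates $t\ge1$, equations (1), (3), and (4) hold with time-dependent coefficients, and $\kappa_t^*\le1/\tau_H$. Fix $\lambda\in[1/\sqrt2,1)$ with $\lambda\Delta>2|\rho|$.

Consider an agent at date $t+1$ whose error $\kappa$ exceeds both $\lambda^2\kappa_t^*$ and $4/(d\tau_H)$. Her neighbors' errors are at most $\kappa/\lambda^2\le2\kappa$. So (7) and (8) hold with $G=|\rho|\,\|g\|\sqrt\kappa/\lambda$, and with $2\tau_L\rho^2\kappa^2$ in place of $\tau_L\rho^2\kappa^2$.

Again $G\le\Delta\kappa/2$, so $\alpha^2\ge(1+\tau_L/2)^2\kappa^2\ge2\tau_L\kappa^2$. Therefore
$$2G\le\frac{|\rho|}\lambda(2\kappa-\alpha^2)\le\frac{2|\rho|\kappa}\lambda-2\tau_L\rho^2\kappa^2.$$
Combining the three inequalities gives
$$\left(\Delta-\frac{2|\rho|}\lambda\right)\kappa\le\tfrac52b\sqrt{\tau_H}\le\tfrac52\sqrt{\tau_H\kappa/d}.$$
Hence $\kappa_{t+1}^*\le\max\{\lambda^2\kappa_t^*,\,C/d\}$ for a suitable $C$, and the claim follows by iteration. $\square$

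### C.2 The stationary prior

With $|\rho|<1$ and the stationary prior, an agent may also include the constant $0$ in her affine combination. Equations (1), (3), and (4) are unchanged, as is the bound $\kappa_i<1/\tau_j$. The proofs in A.1 and B.1 therefore apply as written.

In the block networks of B.2, the error $e_{b,t+1}$ acquires a term $q_0\theta_t$, and the two equations for the weights become
$$q_0+q_H+q_L=\alpha_b,\qquad q_0+q_H(1+y_H)+q_L(1+y_L)=1.$$
For small $\kappa^*$, these give $q_H,q_L=O(1+|q_0|)$.

The part of the error dated before $t$ is $\rho(q_0\theta_{t-1}+q_He_{H,t}+q_Le_{L,t})$, and its norm is at most $\sqrt{\kappa^*}$. Since $\|\theta_{t-1}\|\ge1$, we get $q_0=O(\sqrt{\kappa^*})$. Hence $Q=M/\Delta+O(\sqrt{\kappa^*})$.

Projecting onto the span of the signal errors removes the term $q_0\theta_t$. The stationarity argument of Lemma 2 then requires $|\rho\tilde\mu|<1$. When $\Delta<|\rho\mu|$, this bounds $\kappa^*$ away from zero, uniformly in $d$. $\square$
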